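# When the Integrality Gap Bounds the Integrality Distance: A Smoothed Analysis of LP Relaxations on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small integrality gap forces the local LP solution to lie near the MAP labeling once the unary potentials carry independent noise with a smooth density. We study pairwise grid models whose potentials have bounded average magnitude. In two dimensions with two labels, the answer is yes, uniformly over models and grid sizes. With three labels and bounded noise, it is no, although a small gap still forces the two solutions to have similar prediction error. In three dimensions with bounded noise, both conclusions fail for two labels.

## 1 Introduction

A structured predictor labels many variables at once, such as the pixels of an image, by maximizing a joint score. This problem, *maximum a posteriori* (MAP) inference, is NP-hard in general, so it is often replaced by a *linear programming (LP) relaxation* [16, 17]. The usual evidence that a relaxation has worked is a small *integrality gap*, the difference between the relaxed and exact optimal scores. What the user receives, however, is a labeling.

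London et al. [12] therefore introduced the *integrality distance* between the relaxed and exact maximizers. They observed that a zero gap and a unique optimum force the distance to vanish, while a positive gap, however small, gives no guarantee. They bounded the distance by twice the structured hinge loss (see also [13]), which is informative when the model is accurate. Lang et al. [10, 11] obtained bounds for Potts models that are stable, or close to stable, under changes of the edge weights.

These results leave open whether the gap and the distance differ on *generic* inputs. The standard examples that separate them rely on carefully placed ties, whereas unary potentials are computed from noisy observations [e.g., 5]. Noise removes exact ties. Does it also remove near-ties between distant solutions?

We answer this question for pairwise models on grids. The potentials may be chosen adversarially, subject to a bound on their average magnitude. Independent noise with a smooth density is then added to the unary potentials. We prove the following.

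- In two dimensions, for any number of labels, a small gap forces the relaxed and exact solutions to have nearly the same prediction error (Theorem 1).
- In two dimensions with two labels, a small gap forces a small integrality distance (Theorem 2). No margin, stability or attractiveness is assumed.
- In two dimensions with three labels and bounded noise, the gap can tend to zero, with only four fractional variables, while the expected distance stays above $2/5$ (Theorem 3).
- In three dimensions with bounded noise, both positive results fail for two labels (Theorem 4).

For bounded noise, this settles the question for every dimension and number of labels.

The role of dimension two comes from the *Imry–Ma phenomenon* in statistical physics [8], made rigorous by Aizenman and Wehr [1]. Theorem 1 adapts an argument of Dario et al. [3] to LP relaxations. That argument controls spatial averages. The classical passage from averages to individual variables relies on the monotonicity of attractive models, which is unavailable here. Our main contributions, Theorems 2 and 3, show that the passage is nonetheless possible with two labels and impossible with three.

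## 2 Preliminaries

Consider the $d$-dimensional grid of side $N$, with $n \triangleq N^d$ sites and nearest-neighbor edges. Each site takes one of $k\ge2$ labels. A *model*, $\theta$, consists of unary potentials $\theta_i(a)$ and pairwise potentials $\theta_e(a,b)$. It is *$W$-bounded* if

$$\sum_i \|\theta_i\|_\infty+\sum_e\|\theta_e\|_\infty\le Wn. \tag{1}$$

We add an independent variable $\xi_i(a)\sim\nu$ to each $\theta_i(a)$, and call the result $\theta^\xi$. The law $\nu$ is *admissible* if it has a finite mean and a density that is positive and continuously differentiable on an open interval $I$, and zero elsewhere. Gaussian, Gumbel and uniform laws are admissible. We call $\nu$ *bounded* if $I$ is bounded.

The *local marginal polytope*, $\mathcal M_{\rm L}$, consists of distributions $\mu_i$ on the sites and $\mu_e$ on the edges such that $\mu_{\{i,j\}}$ has marginals $\mu_i$ and $\mu_j$. Its integral points are the labelings. Let $\mu_{\rm L}$ maximize $\theta^\xi\cdot\mu$ over $\mathcal M_{\rm L}$, and let $\mu_{\rm I}$ maximize it over labelings. Since the noise has a density, the unary parts of both are almost surely unique. Define

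$$\Gamma\triangleq\frac1n\,\theta^\xi\cdot(\mu_{\rm L}-\mu_{\rm I}),\qquad D_1(\mu,\mu')\triangleq\frac1{2n}\sum_i\|\mu_i-\mu_i'\|_1. \tag{2}$$

Then $\Gamma$ is the normalized integrality gap and $D_1(\mu_{\rm L},\mu_{\rm I})$ is the normalized integrality distance. For a ground truth labeling $\mu_{\rm T}$, the prediction error of $\mu$ is $D_1(\mu,\mu_{\rm T})$.

## 3 Prediction Error Bound

We begin with a guarantee that holds for any number of labels.

**Theorem 1.** *Let $d=2$. For every $k$, $W$, admissible $\nu$ and $\epsilon>0$, there is a constant $C$ such that every $W$-bounded model, of any size, and every labeling $\mu_{\rm T}$ chosen independently of the noise satisfy*

$$\mathbb E\,\big|D_1(\mu_{\rm L},\mu_{\rm T})-D_1(\mu_{\rm I},\mu_{\rm T})\big|\le\epsilon+C\,\mathbb E[\Gamma]. \tag{3}$$

The proof (given in Appendix A.1) compares two effects in a square of side $L$. The total noise in the direction of $\mu_{\rm T}$ has order $L$, and so does the influence of the boundary. At each scale, the noise therefore has a fixed positive chance of determining the local error rate of all near-optimal solutions. With enough scales, this happens around almost every site.

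## 4 Integrality Distance Bound

Two solutions with the same error rate may still be far apart. Our first main result rules this out for binary labels.

**Theorem 2.** *Let $d=2$ and $k=2$. For every $W$, admissible $\nu$ and $\epsilon>0$, there is a constant $C$ such that every $W$-bounded model, of any size, satisfies*

$$\mathbb E\,[D_1(\mu_{\rm L},\mu_{\rm I})]\le\epsilon+C\,\mathbb E[\Gamma]. \tag{4}$$

Theorem 2 says that the expected distance tends to zero with the expected gap, uniformly over the class. The edges may be attractive or repulsive in any pattern, and the model need not predict well.

The difficulty is that $\mu_{\rm I}-\mu_{\rm L}$ depends on the noise, whereas Theorem 1 tests only directions fixed in advance. In Appendix A.2 we pass to a limit of models with vanishing gap. We show that the set of all sites that *could* be fractional has no frustrated cycle. This set then supplies a direction that is independent of the noise.

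*Remark 1.* For two labels, the integral part of the LP solution is *persistent*, meaning that it agrees with the MAP labeling [6]. Theorem 2 shows that a small gap forces this part to cover nearly the whole grid.

## 5 Three Labels

Our second main result shows that one more label destroys the guarantee.

**Theorem 3.** *Let $d=2$ and $k=3$, and let $\nu$ be admissible and bounded. There are a constant $W$ and a sequence of $W$-bounded models, with $n\to\infty$, such that:*

1. *$\Gamma=O(n^{-1/2})$ almost surely;*
2. *with probability tending to one, $\mu_{\rm L}$ has exactly four fractional sites;*
3. *$\mathbb E\,[D_1(\mu_{\rm L},\mu_{\rm I})]\ge2/5$.*

It is known that a three-label LP can assign an integral but wrong value to a variable [16, Example 4.6]. Without noise, one could copy that variable across the grid. With noise, Theorem 1 forbids this: the two solutions must correlate equally with every fixed labeling.

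The proof (given in Appendix A.3) instead spreads the variable through a hierarchy of error-correcting codes. At each level, a value has several codewords, and the noise selects the best one. The maximum of many Gaussian variables fluctuates less than any one of them, a fact familiar from random energy models and superconcentration [2, 4]. Score differences in a square of side $L$ are thereby reduced to $o(L)$, so the levels can be coupled at a summable cost. The codes keep different values far apart, and the encoding keeps the LP exact on the entire hierarchy.

## 6 Higher Dimensions

In three dimensions, weak noise does not destroy long-range order [7], and plain copying suffices.

**Theorem 4.** *Let $d=3$ and $k=2$, and let $\nu$ be admissible and bounded. There are a constant $W$ and a sequence of $W$-bounded models, with $n\to\infty$, such that $\Gamma=O(n^{-1/3})$ almost surely, while the left-hand sides of Equations 3 and 4 are at least $2/5$. Here $\mu_{\rm T}$ is a constant labeling.*

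The proof is given in Appendix A.4. We can now state the classification.

**Corollary 1.** *Let $\nu$ be admissible and bounded. A bound of the form of Equation 4 holds for all $W$ and $\epsilon$ if and only if $d=1$ or $d=k=2$.*

*Proof.* The LP is exact on chains, and Theorem 2 covers $d=k=2$. Theorems 3 and 4 extend to more labels by penalizing the extra ones, and to more dimensions by stacking uncoupled copies. □

## 7 Discussion

For noisy binary images, a vanishing integrality gap certifies the labeling itself. With more labels it certifies the accuracy of the labeling, but the integrality distance remains a separate quantity, even under noise and even when the LP solution is almost integral.

Our positive results are qualitative. The constant in Theorem 1 is very large, and the one in Theorem 2 comes from compactness. Our counterexamples use bounded noise, a large constant $W$, and a sparse set of strong edges. We do not know whether Theorem 3 holds with Gaussian noise, or with a uniform bound on every potential. In particular, we make no claim about uniqueness of ground states in the translation-invariant systems studied in [3].

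## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

[2] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[3] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. *Communications in Mathematical Physics*, 405, 2024.

[4] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

[5] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In *International Conference on Machine Learning*, 2015.

[6] P. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28, 1984.

[7] J. Imbrie. The ground state of the three-dimensional random-field Ising model. *Communications in Mathematical Physics*, 98, 1985.

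[8] Y. Imry and S. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35, 1975.

[9] V. Kolmogorov. Generalized roof duality and bisubmodular functions. arXiv:1005.2305, 2010.

[10] H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. In *Artificial Intelligence and Statistics*, 2021.

[11] H. Lang, D. Sontag, and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. In *Artificial Intelligence and Statistics*, 2018.

[12] B. London, O. Meshi, and A. Weller. Bounding the integrality distance of LP relaxations for structured prediction. In *NIPS Workshop on Optimization for Machine Learning*, 2016.

[13] O. Meshi, B. London, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *Journal of Machine Learning Research*, 20(13), 2019.

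[14] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4), 2015.

[15] L. Qi. Directed submodularity, ditroids and directed submodular flows. *Mathematical Programming*, 42, 1988.

[16] B. Savchynskyy. Discrete graphical models: An optimization perspective. arXiv:2001.09017, 2020.

[17] M. Wainwright and M. Jordan. *Graphical Models, Exponential Families, and Variational Inference*. Now Publishers, 2008.

## A Supplemental Material

### A.1 Proof of Theorem 1

For a set of sites $S$, let $H_S(\mu)$ be the perturbed score of the sites in $S$ and the edges inside $S$. Define the *deficit*

$$\operatorname{def}_S(\mu)\triangleq\max_{\mu'\in\mathcal M_{\rm L}}H_S(\mu')-H_S(\mu),$$

omitting $S$ when it is the whole grid. Let $w_e\triangleq\max\theta_e-\min\theta_e$, and let $w(\partial S)$ be the sum of $w_e$ over edges leaving $S$.

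Given disjoint sets $S_j$, we may overwrite $\mu$ on any of them with a maximizer of $H_{S_j}$, using product distributions on the boundary edges. Hence

$$\sum_j\big(\operatorname{def}_{S_j}(\mu)-w(\partial S_j)\big)_+\le\operatorname{def}(\mu). \tag{5}$$

The next lemma uses the multiscale covering idea of [3].

**Lemma 1.** *Fix $W$, $\epsilon>0$, an admissible $\nu$, and a smooth $\psi:I\to[-1,1]$ with compact support. There is a constant $C$ with the following property. Take a two-dimensional model with $\sum_e w_e\le Wn$, a set of sites $T$, and fixed labels $b_i$ and coefficients $a_i\in[-1,1]$ for $i\in T$. Perturb only the potentials $\theta_i(b_i)$, $i\in T$, by independent $X_i\sim\nu$. Then any random $\mu,\mu'\in\mathcal M_{\rm L}$ satisfy*

$$\mathbb E\,\Big|\sum_{i\in T}a_i\psi(X_i)\big(\mu_i(b_i)-\mu'_i(b_i)\big)\Big|\le\epsilon n+C\,\mathbb E[\operatorname{def}(\mu)+\operatorname{def}(\mu')].$$

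*Proof.* Assume $\epsilon\le1\le W$. We may also assume that $N$ is as large as we like. To see this, place independent, uncoupled copies side by side, and swap $\mu$ and $\mu'$ in the copies where the sum is negative.

Define

$$A_S(\mu)\triangleq\sum_{i\in S\cap T}a_i\psi(X_i)\mu_i(b_i),\qquad F_S(t)\triangleq\max_{\mu\in\mathcal M_{\rm L}}\big(H_S(\mu)+tA_S(\mu)\big),$$

and $\Delta_S(t)\triangleq F_S(t)+F_S(-t)-2F_S(0)$. The function $F_S$ is convex and $|S|$-Lipschitz. Using $\mu$ and $\mu'$ as candidates in $F_S(\pm t)$ gives, for $t>0$,

$$t\,|A_S(\mu)-A_S(\mu')|\le\Delta_S(t)+\operatorname{def}_S(\mu)+\operatorname{def}_S(\mu'). \tag{6}$$

*One scale.* Let $K\triangleq W/\epsilon^2$. We claim that there are $p>0$ and $L_0$, independent of the model, such that

$$\Pr\big(\Delta_S(K/L)\le\epsilon KL\big)\ge p\quad\text{whenever } L\ge L_0 \text{ and } |S|\le L^2. \tag{7}$$

Put $t=K/L$ and $\kappa=\lceil4/\epsilon\rceil$. The second differences of $F_S$ with step $t$ at the points $t,2t,\dots,\kappa t$ telescope to at most $2KL$. So, for some fixed $j\le\kappa$, the one at $jt$ is at most $\epsilon KL/2$ with probability at least $1/\kappa$.

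Let $X_i'=X_i+jt\,a_i\psi(X_i)$ for $i\in S\cap T$. The value of $\Delta_S(t)$ computed from $X'$ differs from that second difference by at most $2\kappa K^2\|\psi'\|_\infty$. This is below $\epsilon KL/2$ for large $L$. Thus the event in Equation 7 has probability at least $1/\kappa$ under the law of $X'$.

For large $L$, the map $X_i\mapsto X_i'$ is a diffeomorphism of $I$ that is the identity outside a compact set. On that set the density of $\nu$ is positive and $C^1$. The likelihood ratio of $X_i'$ to $X_i$ is therefore $1+O(1/L)$ uniformly. Since it has mean one, its second moment is $1+O(L^{-2})$. The joint likelihood ratio thus has bounded second moment, and Cauchy–Schwarz gives Equation 7.

*Covering.* Fix an integer $R\ge\max(2,L_0,1/\epsilon)$, and choose $m$ with $(1-p)^{m/2}\le\epsilon$. Take nested partitions of $\mathbb Z^2$ into squares of sides $R,R^2,\dots,R^m$, with a common uniformly random shift, and intersect them with the grid. Call a square $\Lambda$ of side $L$ *light* if $w(\partial\Lambda)\le\epsilon KL$.

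At scale $L$, each edge is cut with probability $1/L$. So the expected number of sites in squares that are not light is at most $2\epsilon n$. We can therefore fix a shift for which all but $4\epsilon n$ sites lie in light squares at $m/2$ or more scales.

Call a light square *good* if $\Delta_\Lambda(K/L)\le5\epsilon KL$. If $\Lambda'\subset\Lambda$ is a light square of a smaller scale, then at $t=K/L$,

$$\Delta_\Lambda(t)\le\Delta_{\Lambda\setminus\Lambda'}(t)+\Delta_{\Lambda'}(t)+2w(\partial\Lambda')\le\Delta_{\Lambda\setminus\Lambda'}(t)+4\epsilon KL.$$

The differences of successive light squares around a site are disjoint, so they carry independent noise. By Equation 7, a site with at least $m/2$ light squares lies in a good one with probability at least $1-\epsilon$. In expectation, at most $5\epsilon n$ sites are uncovered, and each contributes at most one to the sum.

*Summation.* The maximal good squares are disjoint. On each of them, Equation 6 gives

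$$|A_\Lambda(\mu)-A_\Lambda(\mu')|\le7\epsilon L^2+\frac LK\Big[\big(\operatorname{def}_\Lambda(\mu)-w(\partial\Lambda)\big)_++\big(\operatorname{def}_\Lambda(\mu')-w(\partial\Lambda)\big)_+\Big].$$

For large $N$, their values of $L^2$ sum to at most $2n$. Equation 5 now proves the lemma with $C=R^m$ and $19\epsilon$ in place of $\epsilon$. □

To prove Theorem 1, let $T$ be the whole grid, $b_i$ the ground truth labels, and $a_i=1$. Condition on the noise of all other labels, and choose $\psi$ with $\mathbb E|1-\psi(X_i)|\le\epsilon$. We have $D_1(\mu,\mu_{\rm T})=1-\frac1n\sum_i\mu_i(b_i)$, $\operatorname{def}(\mu_{\rm L})=0$ and $\operatorname{def}(\mu_{\rm I})=n\Gamma$. Since $\sum_ew_e\le2Wn$, Lemma 1 gives Equation 3 with $2\epsilon$ in place of $\epsilon$. □

### A.2 Proof of Theorem 2

Use labels $\pm1$ and put $v_i=\mu_i(+1)-\mu_i(-1)$. After moving linear terms to the sites and dropping constants, each edge potential is $J_e\,ab$. Maximizing over the edge distributions turns the LP objective, up to a constant, into

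$$G(v)=\sum_ih_iv_i-\sum_{e=\{i,j\}}|J_e|\,|v_i-s_ev_j|,\qquad v\in[-1,1]^n. \tag{8}$$

Here $s_e=\operatorname{sign}J_e$ and $h_i=h_i^0+\zeta_i$, with $\zeta_i=(\xi_i(+1)-\xi_i(-1))/2$. We have $\sum_i|h_i^0|+\sum_e|J_e|\le3Wn$. The variable $\zeta_i$ takes values in an open interval $I'$, on which it has a positive density. A cycle is *frustrated* if the product of its $J_e$ is negative.

For $u,v\in\{-1,0,1\}^\Lambda$, let $u\sqcap v$ keep the coordinates where they agree and be zero elsewhere. Let $u\sqcup v=\operatorname{sign}(u+v)$. A function $\Phi$ is *bisupermodular* if

$$\Phi(u\sqcap v)+\Phi(u\sqcup v)\ge\Phi(u)+\Phi(v).$$

This property is preserved by maximizing out coordinates and by taking limits. A *chamber* is a closed region in which the signs of the coordinates and the order of their absolute values are fixed. We use two known facts.

- A function is bisupermodular if and only if its extension to $[-1,1]^\Lambda$ that is affine on each chamber is concave ([15]; see [9, Theorem 5]). In particular, $G$ is bisupermodular and has a maximizer in $\{-1,0,1\}^n$.
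- Some MAP labeling agrees with this maximizer on its nonzero coordinates ([6]; see [9, Proposition 12]). So the integrality distance is almost surely half the fraction of zeros.

The next lemma says that sites which can be fractional separately can be fractional together.

**Lemma 2.** *Let $\Phi$ be bisupermodular on $\{-1,0,1\}^\Lambda$, with $\Lambda$ finite. Call $v$ exposed if it is the unique maximizer of $\Phi(v)+\zeta\cdot v$ for some $\zeta\in(I')^\Lambda$. Then some exposed point vanishes at every coordinate where any exposed point vanishes.*

*Proof.* Extend $\Phi$ to the cube as above. An exposed point is then the unique maximizer over the cube as well. Choose $[\alpha,\beta]\subset I'$ such that every exposed point has a witness in $(\alpha,\beta)^\Lambda$. Let $\rho(x)=\sum_j\min(\alpha x_j,\beta x_j)$. Since $\rho$ is affine on chambers, $\Phi+\rho$ is maximized over the cube at some $u\in\{-1,0,1\}^\Lambda$.

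Let $v$ be exposed, with such a witness $\zeta$. Checking each coordinate gives

$$\rho(u\sqcap v)+\zeta\cdot(u\sqcup v)-\rho(u)-\zeta\cdot v=\sum_{j:\,0\ne u_j\ne v_j}\big(\zeta_ju_j-\min(\alpha u_j,\beta u_j)\big).$$

Every summand is positive. By bisupermodularity and the optimality of $u$ and $v$, the left side is at most zero. So $v$ agrees with $u$ on the support of $u$.

By the minimax theorem, there is $\hat\zeta\in[\alpha,\beta]^\Lambda$ such that $u$ maximizes $\Psi(x)\triangleq\Phi(x)+\hat\zeta\cdot x$. The maximizers of $\Psi$ form a polytope with vertices in $\{-1,0,1\}^\Lambda$. Let $x$ be a vertex of the smallest face of this polytope that contains $u$. A small perturbation of $\hat\zeta$ shows that $x$ is exposed. Put $g=x-u$. Both points $u\pm tg$ maximize $\Psi$ for small $t>0$. In particular, $g$ vanishes on the support of $u$.

For $z$ supported on the zeros of $u$, let $D(z)$ be the directional derivative of $\Psi$ at $u$. It is concave, positively homogeneous and linear on chambers. Moreover, $\Psi(u+z)=\Psi(u)+D(z)$ whenever $\|z\|_\infty\le1$. Since $D(\pm g)=0$, superadditivity gives $D(z+3g)=D(z)$.

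Now take any exposed $v$, and let $g'$ be the restriction of $g$ to the zeros of $v$. For $|t|\le1$,

$$\Psi(v+tg')=\Psi(u)+D(v-u+tg'+3g).$$

On the support of $g$, the last argument has fixed signs and absolute values $2$, $3+t$ or $4$. Elsewhere it is constant and at most one in absolute value. It therefore stays in one chamber, so $\Psi(v+tg')$ is affine in $t$. As $v$ is exposed, $g'=0$. Thus $x=u+g$ vanishes wherever $v$ does. □

We now prove Theorem 2. If it fails, there are $W$-bounded models with $\mathbb E[\Gamma]\to0$ and expected distance at least $\epsilon$. By placing copies side by side, we may assume $N\to\infty$.

*Local solutions.* For a box $\Lambda$, let $m^\Lambda$ be the almost surely unique maximizer of $G$ among vectors that vanish outside $\Lambda$. If $\Lambda\subset\Lambda'$, bisupermodularity and the optimality of $m^{\Lambda'}$ give $G(m^\Lambda\sqcap m^{\Lambda'})\ge G(m^\Lambda)$. Hence $m^{\Lambda'}$ agrees with $m^\Lambda$ on the support of $m^\Lambda$. In particular, $m^\Lambda$ vanishes wherever the global LP solution does.

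*A stationary limit.* Let $\eta=(h^0,J)$, and let $y$ be the MAP labeling. View $(\eta,\xi,y)$ from a uniformly random site, and take a subsequential weak limit. This is a stationary field on $\mathbb Z^2$, with origin $o$. Its coordinates $h_i$ and $J_e$ are integrable, and $\xi$ is i.i.d. and independent of $\eta$.

The translates of a box $\Lambda$ split into $|\Lambda|$ families of disjoint boxes. So Equation 5 and $\mathbb E[\Gamma]\to0$ imply that, in the limit, $\operatorname{def}_\Lambda(y)\le w(\partial\Lambda)$ almost surely for every $\Lambda$.

In the limit model, let $m=\lim_{\Lambda\uparrow\mathbb Z^2}m^\Lambda$, and let $Z$ be its zero set. The field $m$ is a translation-covariant function of $(\eta,\xi)$. It satisfies $\operatorname{def}_\Lambda(m)\le w(\partial\Lambda)$, since each $m^{\Lambda'}$ with $\Lambda'\supset\Lambda$ does. Each $m^\Lambda$ is almost surely locally constant in the parameters, so $\Pr(m_o^\Lambda=0)\ge2\epsilon$ passes to the limit. Therefore

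$$\Pr(o\in Z)\ge2\epsilon. \tag{9}$$

Call a jointly stationary field $x\in[-1,1]^{\mathbb Z^2}$ *optimal* if its expected deficit in a box of side $L$ is $o(L^2)$. Both $y$ and $m$ are optimal. Let $\mathcal E(x)$ be the expected value per site of Equation 8. Then $\mathcal E(x)\le\mathcal E(m)$, with equality exactly when $x$ is optimal.

*Step 1: every optimal field has conditional mean $m$.* Let $x$ be optimal. Let $\omega$ be any further jointly stationary field such that $(\eta,\omega)$ is independent of $\xi$. We claim that

$$\mathbb E[x_o\mid\eta,\omega,\xi]=m_o. \tag{10}$$

Let $a\in[-1,1]$ be a function of $(\eta,\omega)$ and of the noise at distance less than $r$ from $o$, excluding $\xi_o(+1)$. Let $T$ be the intersection of $(r\mathbb Z)^2$ with a box of side $L$. Condition on $\eta$, $\omega$ and all noise other than $(\xi_i(+1))_{i\in T}$. This fixes the translates $a_i$, $i\in T$.

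For any $\delta>0$, Markov's inequality bounds the average of $w_e$ in the box by a constant, outside an event of probability $\delta$. Apply Lemma 1 with accuracy $\delta$ to $x$ and $m$. By stationarity, letting $L\to\infty$ and then $\delta\to0$ gives

$$\mathbb E\big[a\,\psi(\xi_o(+1))\,(x_o-m_o)\big]=0.$$

Such products $a\psi$ span a dense subspace of the square-integrable functions of $(\eta,\omega,\xi)$. This proves Equation 10.

*Step 2: $Z$ has no frustrated cycle.* By Equation 10, the unary parts of $\mathcal E(y)$ and $\mathcal E(m)$ agree. By Jensen's inequality,

$$\mathbb E\big[\,|y_i-s_ey_j|\ \big|\ \eta,\xi\big]\ge|m_i-s_em_j|.$$

Since $\mathcal E(y)=\mathcal E(m)$, equality holds almost surely when $J_e\ne0$. Thus $y_i=s_ey_j$ on every such edge inside $Z$, which excludes frustrated cycles.

*Step 3: the same holds for $U\triangleq\{i:\Pr(i\in Z\mid\eta)>0\}$.* Fix $\eta$ and a finite set $S\subset U$. By Step 2, it suffices to show that $\Pr(S\subset Z\mid\eta)>0$.

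Backward martingale convergence and Kolmogorov's zero–one law give

$$\Pr(i\in Z\mid\eta,\xi_{\Lambda^c})\to\Pr(i\in Z\mid\eta)\quad\text{as }\Lambda\uparrow\mathbb Z^2.$$

So, for some box $\Lambda\supset S$, there is a positive-probability set of $\xi_{\Lambda^c}$ on which the left side is positive for every $i\in S$. Fix a typical such $\xi_{\Lambda^c}$.

For $\Lambda'\supset\Lambda$, set $\zeta_\Lambda=0$ and maximize $G$ over the coordinates in $\Lambda'\setminus\Lambda$, keeping zeros outside $\Lambda'$. After subtracting its value at $0$, the result is a bisupermodular function on $\{-1,0,1\}^\Lambda$, bounded uniformly in $\Lambda'$. Let $\Phi$ be a limit point as $\Lambda'\uparrow\mathbb Z^2$.

For almost every $\zeta_\Lambda$, the restriction of $m$ to $\Lambda$ is the unique maximizer of $\Phi(v)+\zeta_\Lambda\cdot v$. Hence each $i\in S$ is a zero of some exposed point. By Lemma 2, one exposed point vanishes on all of $S$. Its witnesses form a nonempty open subset of $(I')^\Lambda$, which has positive probability.

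*Step 4: conclusion.* Consider the graph on $U$ formed by edges with $J_e\ne0$. By Step 3, each component has two sign patterns $\omega$ satisfying $\omega_i=s_e\omega_j$ on all its edges. Choose one by an independent fair coin, and put $\omega=0$ outside $U$. Then $\omega$ is jointly stationary with the other fields, and $(\eta,\omega)$ is independent of $\xi$.

Almost surely $Z\subset U$. Let $x^\pm=m\pm\omega\mathbf 1_Z$. Every term of Equation 8 is affine on the segment from $x^-$ to $x^+$. Indeed, edges inside $Z$ contribute zero, and every other edge has an endpoint fixed at $\pm1$. Hence $\mathcal E(x^+)+\mathcal E(x^-)=2\mathcal E(m)$, so $x^+$ is optimal.

Since $x^+$ is a function of $(\eta,\omega,\xi)$, Equation 10 gives $x^+=m$. Thus $Z$ is empty, contradicting Equation 9. □

### A.3 Proof of Theorem 3

By rescaling, assume that the noise lies in $[-1,1]$. We use the subexponential norm

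$$\|X\|_*\triangleq\inf\{t>0:\mathbb E\,e^{|X|/t}\le2\}.$$

The following lemma provides the noise reduction.

**Lemma 3.** *For every $\delta>0$, there are $K$ and $M_0$ with the following property. Let $M\ge M_0$, and let $X$ be a sum of $M$ independent random vectors $Y^c\in\mathbb R^{2K}$. Suppose each has exchangeable coordinates, with $\|Y_1^c-Y_2^c\|_*\le1$. Then*

$$\Big\|\max_{r\le K}X_r-\max_{r>K}X_r\Big\|_*\le\delta\sqrt M.$$

*Proof.* Write $f(X)$ for the difference of maxima, and let $\gamma$ be a standard Gaussian vector. The centered maximum of $K$ independent Gaussians tends to zero in probability, and hence so does $f(\gamma)$. Also, $f(\gamma)$ is centered and $\sqrt2$-Lipschitz in $\gamma$, so it is sub-Gaussian uniformly in $K$. We can therefore fix $K$ with $\mathbb E\,e^{|f(\gamma)|/\delta}<2$.

Subtract from each $Y^c$ the average of its coordinates, which leaves $f(X)$ unchanged. Each coordinate now has mean zero and norm at most one.

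Suppose that the conclusion fails along a sequence with $M\to\infty$. Pass to a subsequence on which $\operatorname{Var}(X_1-X_2)/M\to2s^2$, where $0\le s\le1$. By Lyapunov's central limit theorem and exchangeability, $X/\sqrt M$ converges in law to $s(\gamma-\bar\gamma\mathbf 1)$, where $\bar\gamma$ is the coordinate average. Every fixed exponential moment of $X/\sqrt M$ is bounded for large $M$. Thus

$$\mathbb E\,e^{|f(X)|/(\delta\sqrt M)}\to\mathbb E\,e^{s|f(\gamma)|/\delta}<2,$$

a contradiction. □

**Components.** The labels are $0,1,2$. Potentials are zero unless specified. Following the idea of [14], we encode linear equations between marginals. A *link* of strength $S$, between label sets $A$ at site $i$ and $A'$ at site $j$, is the potential $-S|\mathbf 1_A(a)-\mathbf 1_{A'}(b)|$. Its best LP value is $-S|\mu_i(A)-\mu_j(A')|$.

We *forbid* a label with a unary penalty exceeding the total range of all other terms at its site. This costs a constant plus a constant multiple of the other potentials there. A *Boolean* site has label $1$ forbidden, and label $2$ means true.

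A *hub* stores a state $z\in\{1,\dots,Q\}$ and outputs its membership in sets $A_1,\dots,A_m$. Let $A_0$ contain all states. The hub is an array of sites $(j,a)$, with $0\le j\le m$ and $1\le a\le Q+1$. In state $z$, site $(j,a)$ has label

$$1\ \text{ if } z=a,\qquad 2\ \text{ if } z<a \text{ and } z\in A_j,\qquad 0\ \text{ otherwise}.$$

We enforce this as follows.

- Forbid label $2$ in the first column and label $1$ in the last. Force label $2$ at $(0,Q+1)$.
- In columns $a\le Q$, link $\{1\}$ to $\{1\}$ vertically.
- Link $\{2\}$ at $(j,a+1)$ to $\{1,2\}$ at $(j,a)$ if $a\in A_j$, and to $\{2\}$ at $(j,a)$ otherwise.

Output $j$ is the Boolean site $(j,Q+1)$.

Suppose that the hub's link discrepancies sum to $\tau$, and put $p(a)=\mu_{(0,a)}(1)$. Summing along rows and columns shows that $\mu_{(j,a)}(1)$ is within $\tau$ of $p(a)$, and that $\mu_{(j,a)}(2)$ is within $\tau$ of $\sum_{z<a,\,z\in A_j}p(z)$. It also gives $|\sum_ap(a)-1|\le\tau$. So there is one mixture of states that is within total variation $4\tau$ of every site's marginal.

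Give the hub's links strength $CmQS$, where $C$ is a large absolute constant and $S\ge1$ bounds the terms attached to its outputs. Replacing the hub by that mixture then improves the score whenever $\tau>0$. In a labeling, $\tau>0$ implies $\tau\ge1$, and replacement by any state is an improvement. We may thus treat the hub as holding a distribution over states in the LP, and a single state in the exact problem.

A *tile* is a square of Boolean sites linked strongly enough to force equal marginals. It acts as a hub with two states and one output.

A *wire* is a path of Boolean sites joined by links. A *cable* carries a value $u\in\{0,\dots,q-1\}$ between two hubs using $q-1$ wires. Wire $t$ joins the outputs $\mathbf 1[u\ge t]$ at its two ends.

**Exactness.** The LP is exact on a tree of hubs joined by cables, for every realization of the noise. To see this, threshold all marginals on one cable at a common uniform level in $(0,1)$. This preserves the expected score of every site and link on the cable. At each end, the thresholded outputs encode a value with the correct distribution. We obtain a joint law for the two end values and the wire labels, and these laws can be glued along the tree.

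In particular, given the distribution of the root's value, the LP optimum is the corresponding average of exact optima.

**The hierarchy.** Take $K$ from Lemma 3 with $\delta=1/32$. We will choose large constants $B$, $L_0$ and $A$, in that order. Put

$$B_\ell=B+\ell,\qquad M_\ell=B_\ell^2,\qquad q_0=2.$$

For $\ell\ge1$, let $q_\ell$ be a prime in $[M_{\ell+1},2M_{\ell+1}]$.

A level-$0$ block is a tile of side $L_0$. A level-$\ell$ block contains $M_\ell$ blocks of level $\ell-1$, its *children*, and a hub. The hub's states are pairs $(b,r)$, with *value* $b\in\{0,\dots,q_\ell-1\}$ and $r\in\{1,\dots,K\}$. Each state is assigned a codeword in $\{0,\dots,q_{\ell-1}-1\}^{M_\ell}$. Cable $c$ joins coordinate $c$ of this codeword to the value of child $c$. For large $B$, we can choose the codes as follows.

- For $\ell\ge2$, evaluate distinct affine functions over $\mathbb F_{q_{\ell-1}}$ at $M_\ell$ points. There are enough of them, since $Kq_\ell\le q_{\ell-1}^2$. Distinct codewords agree in at most one coordinate.
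- For $\ell=1$, use binary words that pairwise differ in at least $0.45M_1$ coordinates. Random words have this property with positive probability, by Hoeffding's inequality and a union bound.

In each coordinate of each hub, apply an independent uniformly random permutation of the alphabet. We fix these permutations at the end of the proof.

Arrange the children in a $B_\ell\times B_\ell$ array, with corridors of width $P_\ell$ between and around them. Place the hub in the outer corridor. Route the wires in parallel along one vertical corridor and its horizontal branches, and lead the block's own cable to its boundary. The cables form a star, and the hub's rows can be ordered freely, so no crossings are needed. A width $P_\ell$ polynomial in $B_\ell$ accommodates the hub and all wires.

The block has side $L_\ell=B_\ell L_{\ell-1}+(B_\ell+1)P_\ell$, and its wires have length $O(L_\ell)$. Since $L_\ell\ge B^\ell L_0$, a large $L_0$ ensures that tiles cover at least $99\%$ of every block.

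Finally, define

$$\rho_\ell\triangleq A\,2^{-\ell}L_\ell,\qquad S_\ell\triangleq B_\ell\,\rho_\ell.$$

The cable above a level-$\ell$ block has strength $S_\ell$. The hub and cables added at level $\ell$ then have total weight at most $\operatorname{poly}(B_\ell)\,A\,2^{-\ell}L_\ell^2$ per block. After division by the block's area, this is summable in $\ell$. Hence Equation 1 holds with $W$ independent of the number of levels.

**Score differences.** For a block, let $E(b)$ be the best score of its hub and everything below it, given that its value is $b$. We prove by induction that, at level $\ell$,

$$\|E(b)-E(b')\|_*\le\rho_\ell\quad\text{for all } b,b'. \tag{11}$$

The norm includes the random permutations. At levels $0$ and $1$ we have $|E(b)|\le L_\ell^2$, so it suffices to take $A$ large.

Assume Equation 11 at level $\ell$, and abbreviate $q=q_\ell$, $\rho=\rho_\ell$ and $S=S_\ell$. Let $\tilde E(u)$ be the best score of a block together with the cable above it, when the parent sends $u$. For wire $t$, let $V_t$ be the largest absolute sum of $\xi_i(2)-\xi_i(0)$ over a subpath. Put

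$$V=q\sum_tV_t,\qquad R=\max E-\min E+2V.$$

The maximal form of Hoeffding's inequality gives $\|V\|_*\le\operatorname{poly}(B_\ell)\sqrt{L_\ell}$. For $B\ge16$ and large $A$, this is at most $\rho_\ell$ at every level.

Call the cable *sound* if $R<S$. Compare a labeling that violates $j\ge1$ of its links with the labeling that carries $u$ intact. Each differing subpath begins with a violation, so the gain is at most $jR$ and the penalty is $jS$. A sound cable therefore carries every value intact in an optimal labeling.

For any cable, we have $\max\tilde E-\min\tilde E\le R$. There are two cases.

- If $\sum_tV_t\ge S$, changing only the parent's outputs costs at most $qS\le V$.
- Otherwise, measure each wire's score relative to the noise of its all-false labeling. Its score is at most $V_t$, since each run of true labels after the first costs a violation. An intact wire scores at least $-V_t$.

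Consequently,

$$|\tilde E(u)-\tilde E(u')|\le|E(u)-E(u')|+V+R\,\mathbf 1[R\ge S].$$

Summing Equation 11 over pairs gives $\mathbb E\,e^{(\max E-\min E)/\rho}\le q^2$. By convexity, $\mathbb E\,e^{R/(3\rho)}\le q^2$. For large $B$, it follows that

$$\Pr(R\ge S)\le q_\ell^2e^{-B_\ell/3},\qquad\mathbb E\big[e^{R/(6\rho)};\,R\ge S\big]\le q_\ell^2e^{-B_\ell/6}\le1. \tag{12}$$

Thus $\|R\,\mathbf 1[R\ge S]\|_*\le6\rho$, and $\|\tilde E(u)-\tilde E(u')\|_*\le8\rho$.

Now fix distinct values $b,b'$ at level $\ell+1\ge2$. Their $2K$ codewords take $2K$ distinct values at all but at most $2K^2$ children. For each of the remaining children, the vector of the $2K$ corresponding scores $\tilde E$ is exchangeable, because of its random permutation. These vectors are independent, so Lemma 3 applies.

Each exceptional child changes the difference of maxima by a term of norm at most $2K^2\cdot8\rho$. The hub's own noise changes it by at most $\operatorname{poly}(B_\ell)$, which has norm at most $\rho$ for large $A$. Altogether, for large $B$,

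$$\|E(b)-E(b')\|_*\le\Big(\frac{B_{\ell+1}}4+32K^4+1\Big)\rho_\ell\le\frac{B_{\ell+1}}2\,\rho_\ell\le\rho_{\ell+1}.$$

This proves Equation 11.

**Distance.** Take a block of level $J$ as the whole grid, so $n=L_J^2$. Give its hub only the values $0$ and $1$. Let $y^0$ and $y^1$ be the best labelings with these values.

Descend to a uniformly random tile. Suppose that the two labelings give different values to the current block. They also give different values to the chosen child, unless its cable is unsound or their codewords agree there. For large $B$, the expected fraction of tiles on which they agree is therefore at most

$$\sum_{\ell\ge0}q_\ell^2e^{-B_\ell/3}+\sum_{\ell\ge2}\frac1{M_\ell}+0.55\le0.57.$$

Hence

$$\mathbb E\,[D_1(y^0,y^1)]\ge0.99\times0.43>0.42. \tag{13}$$

**The root.** Put $\lambda=\sqrt n$, and give the root output $\mathbf 1[b=1]$ a reward $\lambda$. Link it, with strength $2\lambda$, to the label set $\{1,2\}$ at one corner of an adjacent unused unit square. Three edges of this square require equal labels. The fourth requires equality after exchanging labels $1$ and $2$. Each violation costs $2\lambda$. These terms, and the required strengthening of the root hub, add $o(n)$ to the left side of Equation 1.

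By Equation 11, the event $|E(1)-E(0)|\le\lambda/2$ has probability tending to one, since $\rho_J/\lambda=A2^{-J}$. Assume this event, and let $J$ be large.

A labeling with $b=1$ must pay for a violation, which outweighs its reward. So $\mu_{\rm I}$ has $b=0$, and it equals $y^0$ outside the square.

In the LP, if $b=1$ has probability $p$, the square is satisfied exactly when its four marginals all equal $(1-p,p/2,p/2)$. A total violation $\tau$ moves these marginals by $O(\tau)$, which gains $O(\tau)$ from the noise and loses $2\lambda\tau$. So no violation occurs. By exactness on the tree, the optimal score is affine in $p$, with slope at least $\lambda/2-8>0$. Hence $\mu_{\rm L}$ has $p=1$. It equals $y^1$ outside the square and has exactly four fractional sites.

For every realization, the LP score is at most $\max_b(E(b)+\lambda b)+4$, apart from a common contribution of the unused sites. The exact score is at least this maximum minus $2\lambda+4$. Thus $\Gamma\le(2\lambda+8)/n$.

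It remains to fix the permutations. By Markov's inequality, all but a vanishing fraction of choices give the root event a conditional probability tending to one. By Equation 13, one of these choices has expected integrality distance at least $2/5$. □

### A.4 Proof of Theorem 4

We use the form in Equation 8, rescaled so that $|\zeta_i|\le1$. Let $N=2^m$ and consider the cube $\{0,\dots,N-1\}^3$. The *valuation* of a coordinate is the largest $j\le m$ such that $2^j$ divides it.

Define a spanning tree rooted at the origin $o$. To find the parent of $x\ne o$, subtract one from the first coordinate of least valuation. The *level* of this edge is the smaller valuation of the other two coordinates. There are at most $3N^3/4^j$ edges of level $j$.

For $j<m$, the path from any site stays in its dyadic cube of side $2^{j+1}$ until it reaches that cube's lowest corner. Afterwards it uses only edges of level greater than $j$. So a path has at most $6\cdot2^j$ edges of level $j$, and each such edge has at most $8^{j+1}$ sites below it. Both bounds also hold for $j=m$.

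Give level-$j$ edges the coupling $J_e=A\,2^{7j/4}$, and give all other edges coupling zero. The total weight is $O(AN^3)$.

In both the relaxed and exact problems, the best score of the subtree at $x$, given $v_x$, is $H_xv_x$ plus a constant. Here $H_x$ is $\zeta_x$ plus the children's values $H_c$, each clipped to $[-J_e,J_e]$. If $|H_c|<J_e$, the child copies its parent's value.

The variables $H_c$ are symmetric, and those of siblings are independent. Clipping a symmetric variable cannot increase its moment generating function. By induction, $H_c$ is sub-Gaussian, with variance proxy equal to the size of its subtree. For an edge of level $j$, this gives

$$\Pr(|H_c|\ge J_e)\le2\exp\big(-A^22^{j/2}/16\big).$$

For large $A$, a union bound along the path shows that each site copies the root with probability at least $0.99$.

Enlarge the cube by one layer, and attach a unit square that meets it only at $o$. Give three of its edges coupling $\lambda=N^2$ and the fourth coupling $-\lambda$. Add the unary term $\lambda v_o$. The total weight remains $O(n)$.

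The square's edge terms are at most $-2\lambda\max_i|v_i|$, where $i$ ranges over the square. With probability tending to one, $|H_o|<\lambda-3$. On this event the LP has $v_o=0$. An optimal labeling pays $2\lambda$ on the square for either root label, so it has $v_o=1$. For every realization, $n\Gamma\le2\lambda+6$.

Thus an expected fraction at least $0.99-o(1)$ of the sites have LP marginal $(1/2,1/2)$ and MAP label $+1$. Let $\mu_{\rm T}$ be the all-$(+1)$ labeling. The left-hand sides of Equations 3 and 4 are then at least $0.495-0.01-o(1)$, which exceeds $2/5$ for large $N$. □
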